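\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,times}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{{\rm E}}
\newcommand{\T}{^{\rm T}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\im}{{\rm i}}
\newcommand{\eps}{\epsilon}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}

\title{The Linearity Condition as Hidden Sparsity in Index Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the linearity condition is a sparsity assumption unless the index has a normal factor. For any log-concave distribution of $p$ predictors, the subspaces that satisfy the condition and are $\eps$-far from normality have no more metric entropy than the vectors with $O(\eps^{-2})$ nonzero coordinates. Given a sample of predictors of size much larger than $p$, any central subspace of this kind can therefore be estimated from $n\gg\log p$ responses, with no assumption on the link. With a normal factor, or without the linearity condition, about $p$ responses can be necessary even when the link is known. We also find the minimax rate for single-index regressions, and a polynomial-time estimator whose error does not grow with $p$.
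\end{abstract}

\section{Introduction}
\subsection{Index Regressions}
Let $Y$ be a real response and $X\in\real^p$ a vector of predictors, standardized to have mean zero and covariance $I_p$. In an index regression,
\begin{equation}\label{eq:model}
Y\indep X\mid B_0\T X,
\end{equation}
where $B_0$ is a $p\times d$ matrix with orthonormal columns. We call $T=B_0\T X$ the index and the law of $Y|T$ the link. The target is the column space $S_0$ of $B_0$, which is the central subspace when $d$ is minimal. In a single-index regression $d=1$, and we write $\beta_0$ for $B_0$. Throughout, $d$ is fixed and known, and $p$ is large.

Estimating $S_0$ ordinarily takes at least of order $p$ responses. Sliced inverse regression (Li, 1991) is consistent only if $p/n\to0$ (Lin, Zhao and Liu, 2018), and for normal predictors the minimax squared error is of order $p/n$ (Lin, Li, Huang and Liu, 2021). These authors reduce $p$ to $\log p$ by assuming that few predictors are active. We show that the same reduction can follow from the linearity condition.

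\subsection{Linearity Condition}
Write $P_S$ for the projection onto a subspace $S$, and $Q_S=I_p-P_S$. The linearity condition of Li and Duan (1989) holds at $S$ if
\begin{equation}\label{eq:lin}
\E(Q_SX\mid P_SX)=0.
\end{equation}
It holds at every $S$ exactly when $X$ is spherical (Eaton, 1986). Inverse regression needs it only at $S_0$, and this is considered mild because of two facts about large $p$. Most projections are nearly normal (Diaconis and Freedman, 1984; Klartag, 2007), and most nearly satisfy (\ref{eq:lin}) (Hall and Li, 1993; Steinberger and Leeb, 2018).

Both facts describe typical subspaces, so they are silent about an index that is visibly non-normal. Some things are known in that case. Directions satisfying (\ref{eq:lin}) are common eigenvectors of the cumulant tensors and form an algebraic set (Ribot, Seigal and Zwiernik, 2025; Zhao, 2026, Section 9). A tensor can have exponentially many eigenvectors, however. The subspace can be sought from the predictors alone when $Q_SX$ is independent of $P_SX$ (Vempala and Xiao, 2011), and in particular when it is also normal (Blanchard et al., 2006). We assume no independence, and bound the size of the whole set of non-normal solutions of (\ref{eq:lin}).

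\subsection{Adaptive Estimation}
Shao, Cook and Weisberg (2010) asked what the linearity condition is worth. For fixed $p$ and $d=1$ they showed that it allows $\beta_0$ to be estimated as efficiently as by maximum likelihood with a known link, and they concluded that the condition stands in for knowledge of the link. Ma and Zhu (2013) derived the efficiency bound for general $d$ and remarked that it is unchanged when the linearity condition holds. Neither paper uses the distribution of $X$ as a source of information about $S_0$.

But (\ref{eq:lin}) is an equation for $S_0$ that involves only the predictors. To measure what it contributes, we observe $n$ independent copies of $(X,Y)$ and, independently, $N$ further copies of $X$. We find that the condition can reduce the number of responses needed from $p$ to $\log p$, while knowing the link does not change the minimax rate.

\section{Main Results}
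We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\dist(S,S')=|P_S-P_{S'}|$. We abbreviate $P_{S_0},Q_{S_0}$ to $P_0,Q_0$, and assume $p\ge2$. Positive constants $c,C$ may change from line to line.

Let $\mathcal P_\kappa$ be the class of standardized laws that satisfy the Poincar\'e inequality
\[
{\rm Var}\,h(X)\le\kappa\,\E|\nabla h(X)|^2
\]
for locally Lipschitz $h$. Then $\kappa\ge1$, and $\E\exp\{|u\T X|/(C\sqrt\kappa)\}\le2$ for all unit vectors $u$ (Gromov and Milman, 1983). By the Kannan--Lov\'asz--Simonovits theorem, there is an absolute constant $\kappa_*$ such that every standardized log-concave law, in every dimension, belongs to $\mathcal P_{\kappa_*}$ (Bizeul, Klartag and Lehec, 2026; Balasubramanian and Kasiviswanathan, 2026). We use that theorem only in Theorems \ref{thm:dich} and \ref{thm:minimax}.

Let $\varphi$ be the characteristic function of $X$, put $r=1/(2\sqrt\kappa)$, and define
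\[
\Psi(x)=x+\frac{\nabla\varphi(rx)}{r\varphi(rx)},\qquad |x|\le1 .
\]
Here $|\varphi(rx)|\ge1-r^2/2\ge7/8$. For normal predictors $\Psi=0$. We measure the non-normality and the non-linearity of a subspace by
\[
\Delta(S)=\min_{v\in S,\,|v|=1}\ \max_{x\in S,\,|x|\le1}|v\T\Psi(x)|,
\qquad
\omega(S)=\max_{x\in S,\,|x|\le1}|Q_S\Psi(x)|.
\]
Say that $T\in\real^d$ has a \emph{normal factor} if, for some unit vector $v$, $v\T T$ is normal and independent of $(I_d-vv\T)T$. For $d=1$ this just means that $T$ is normal.

\begin{lemma}\label{lem:basic}
Let the law of $X$ be in $\mathcal P_\kappa$ and let $B$ be an orthonormal basis of $S$. If (\ref{eq:lin}) holds, then $\omega(S)=0$. The number $\Delta(S)$ depends only on $\kappa$ and the law of $T=B\T X$, and it vanishes if and only if $T$ has a normal factor.
\end{lemma}

\begin{proof}
For $x\in S$,
\begin{equation}\label{eq:omega}
Q_S\Psi(x)=\frac{\im\,\E\{\E(Q_SX|P_SX)\,e^{\im rx\T X}\}}{r\varphi(rx)},
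\end{equation}
which gives the first claim. Next, $B\T\Psi(Bu)=u+\nabla\varphi_T(ru)/\{r\varphi_T(ru)\}$. So $\Delta(S)=0$ if and only if $v\T\nabla\varphi_T(t)=-(v\T t)\varphi_T(t)$ near $t=0$ for some unit $v$. Since $\varphi_T$ is real analytic, the equation then holds everywhere. It is equivalent to $\varphi_T(t)=e^{-(v\T t)^2/2}\varphi_T(t-vv\T t)$.
\end{proof}

For example, a standardized gamma index with shape $a$ has $|t+\varphi_T'(t)/\varphi_T(t)|=t^2/\sqrt{a+t^2}$, so that
\begin{equation}\label{eq:gamma}
\Delta=r/\sqrt{a+r^2}.
\end{equation}
Thus, among independent exponential predictors, any sum of about $\eps^{-2}$ coordinates has $\Delta\approx\eps$, and it satisfies (\ref{eq:lin}) by exchangeability. Our first theorem says that no law in $\mathcal P_\kappa$ has an essentially larger set of solutions. Let $\mathcal L(\eps,\alpha)$ be the set of $d$-dimensional subspaces with $\Delta(S)\ge\eps$ and $\omega(S)\le\alpha$. All theorems are proved in the Appendix.

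\begin{theorem}\label{thm:entropy}
There is a constant $C_d$, depending only on $d$, with the following property. Let the law of $X$ be in $\mathcal P_\kappa$, $0<\eps\le1$, $0<\delta\le D$ and $0\le\alpha\le\eps\delta/C_d$. If the distances between distinct members of $\mathcal A\subset\mathcal L(\eps,\alpha)$ lie in $[\delta,D]$, then
\begin{equation}\label{eq:entropy}
\log\#\mathcal A\le\frac{C_d}{\eps^2}\Big(\log\frac{2D}{\delta}+D^2\log p\Big).
\end{equation}
In particular, for $\delta\le1$, the $d$-dimensional subspaces that satisfy the linearity condition and have $\Delta(S)\ge\eps$ can be covered by $(p/\delta)^{C_d'/\eps^2}$ balls of radius $\delta$.
\end{theorem}

A short list of candidates for $S_0$ can now be drawn up before any response is seen. Define $\hat\Psi,\hat\Delta,\hat\omega$ from the empirical characteristic function of the $N$ extra predictors. Given $\eps,\alpha,\delta$, let $\mathcal N$ be a maximal $\delta$-separated subset of
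\begin{equation}\label{eq:list}
\{S:\ \dim S=d,\ \ \hat\Delta(S)\ge3\eps/4,\ \ \hat\omega(S)\le\alpha\}.
\end{equation}
If this set is empty or undefined, let $\mathcal N$ consist of one arbitrary subspace. The responses are used only to choose a member of $\mathcal N$.

We first allow an arbitrary link. Fix a law $H$ of $(T,Y)\in\real^d\times\real$ such that $T$ is standardized and log-concave, and no proper subspace $V\subset\real^d$ has $Y\indep T\mid P_VT$. Let $\mathcal M_p(H)$ be the class of regressions (\ref{eq:model}) in which $X$ is standardized and log-concave, the linearity condition holds at $S_0$, and $(B_0\T X,Y)\sim H$.

\begin{theorem}\label{thm:dich}
Let $p\to\infty$.

{\rm(a)} If $T$ has no normal factor, $n/\log p\to\infty$ and $N/p\to\infty$, then an estimator $\hat S$ that depends on $H$ only through $d$ satisfies
\[
\sup_{\mathcal M_p(H)}\E\,\dist^2(\hat S,S_0)\to0 .
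\]

{\rm(b)} If $T$ has a normal factor and $\limsup n/p<1$, then no estimator has this property, even if it is given $H$ and the law of $X$.
\end{theorem}

Part (a) needs no smoothness of the link, and it covers regressions for which sliced inverse regression fails. It does need the linearity condition. Let $X$ consist of one centered exponential and $p-1$ standard normal coordinates, all independent, and let $\beta_0=(1,v)/\sqrt2$ with $|v|=1$. The index then has a fixed non-normal law, yet the proof of (b) applies to $v$ and gives the same conclusion for every link.

For rates we use the usual coverage condition. Let $f:\real\to\real^q$ be given, with $|f|\le1$; a vector of slice indicators is an example. Assume that
\begin{equation}\label{eq:cover}
\text{the $d$th singular value of }M=P_0\E\{Xf(Y)\T\}\text{ is at least }\gamma>0 .
\end{equation}
Let $\hat M=n^{-1}\sum_iX_if(Y_i)\T$, and let $\hat S$ maximize $|P_S\hat M|$ over $S\in\mathcal N$. This is a form of sliced inverse regression restricted to the list. The next theorem allows the linearity condition to hold only approximately.

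\begin{theorem}\label{thm:rate}
Assume (\ref{eq:model}) and (\ref{eq:cover}), that the law of $X$ is in $\mathcal P_\kappa$, that $\Delta(S_0)\ge\eps$ with $0<\eps\le1$, and that $\E|\E(Q_0X|P_0X)|^2\le\lambda^2$. There is $C=C(d,q,\kappa,\gamma)$ such that, if $n\ge C\eps^{-2}\log p$ and $N\le e^p$, then with $\alpha,\delta$ as in (\ref{eq:tuning}),
\[
\E\,\dist^2(\hat S,S_0)\le\frac{C}{\eps^2}\Big(\frac1n+\frac pN+\lambda^2\Big).
\]
If the law of $X$ is known, the term $p/N$ can be dropped.
\end{theorem}

Beyond the logarithmic threshold, the responses contribute an error that is free of $p$. Under exact linearity both the threshold and the rate are sharp. Let $R$ be the minimax value of $\E\,\dist^2(\hat S,S_0)$ over all regressions satisfying the assumptions of Theorem \ref{thm:rate} with $d=1$, $\lambda=0$ and $f={\rm sign}$.

\begin{theorem}\label{thm:minimax}
Fix $\kappa\ge\kappa_*$ and a sufficiently small $\gamma$. With constants depending only on $\kappa$ and $\gamma$, for $p^{-1/4}\le\eps\le c$ and $N\le e^p$,
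\[
R\asymp
\begin{cases}
1, & n\le c\,\eps^{-2}\log p,\\[4pt]
\min\Big\{1,\ \dfrac1{\eps^2n}+\dfrac{p}{n+\eps^2N}\Big\}, & n\ge C\eps^{-2}\log p .
\end{cases}
\]
The lower bounds hold even if $X$ is log-concave and it is known that $Y=\beta_0\T X+e$ with an independent standard normal error $e$.
\end{theorem}

In the term that involves $p$, an observation without a response is worth about $\eps^2$ complete observations. The examples in the proof also show that the exponent $\eps^{-2}$ in Theorem \ref{thm:entropy} is optimal, both for $p$ and for $1/\delta$.

Computing $\mathcal N$ directly takes exponential time. With more extra predictors, a sequence of singular value decompositions can replace the search.

\begin{theorem}\label{thm:poly}
Fix $\kappa,\gamma,c_0>0$ and an integer $k\ge2$. Assume (\ref{eq:model}) and (\ref{eq:cover}) with $d=q=1$, that the law of $X$ is in $\mathcal P_\kappa$, that the linearity condition holds at $S_0$, and that the cumulant of order $k+1$ of $\beta_0\T X$ is at least $c_0$ in absolute value. If $n/\log p\to\infty$ and $N\ge np^{k+1}$, then there is an estimator, computable in time polynomial in $n$ and $p$, with $\dist(\hat S,S_0)=O_P(n^{-1/2})$.
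\end{theorem}

\section{Discussion}
For log-concave predictors in high dimension, a direction can satisfy the linearity condition in only two ways. Its index may be nearly normal, which is the situation described by Hall and Li (1993). Otherwise it lies near one of polynomially many directions determined by the law of $X$. In the second case the condition is worth far more than knowledge of the link. It is also a much stronger assumption than it appears to be, and an analyst who finds a clearly non-normal index cannot justify it by appeal to large $p$.

Some concentration hypothesis is needed. For the multivariate $t$ distribution every direction satisfies the linearity condition, and all have the same non-normal law. Like Shao, Cook and Weisberg (2010), we have taken the predictors to be standardized. We have not determined the exact constants in Theorem \ref{thm:minimax}, or how many extra predictors a polynomial-time method needs.

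\section*{Appendix}

Let $K_k$ be the cumulant tensor of $X$ of order $k+1$, multiplied by $r^{k-1}/k!$. Juxtaposition denotes contraction, so $K_kx^{\otimes k}$ is a vector. Let $K_k[u]$ be the $p\times p^{k-1}$ matrix obtained by contracting one index with $u$.

The tools in the next lemma come from elsewhere. Appell polynomials are combined with the Poincar\'e inequality by Liu and Li (2022), and related polynomial and cumulant estimates appear in the two proofs of the Kannan--Lov\'asz--Simonovits theorem cited above. Gaussian contractions of tensors are used by Eldan (2013) and by Ma, Shi and Steurer (2016). Measuring a set of gradients by its Gaussian width follows Eldan (2018).

\begin{lemma}\label{lem:tensor}
Let the law of $X$ be in $\mathcal P_\kappa$ and let $k\ge2$. Both as a $p\times p^k$ matrix and as a $p^2\times p^{k-1}$ matrix, $K_k$ has operator norm at most $2^{1-k}$. Moreover, for $|x|\le1$ and $G\sim N(0,I_p)$,
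\begin{equation}\label{eq:series}
\Psi(x)=\sum_{k\ge2}\im^{k+1}K_kx^{\otimes k},
\qquad
\E\|K_k[G]\|\le2^{1-k}\sqrt{2k\log p}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda(\xi)=\log\E e^{\xi\T X}$ and $L_k=r^{1-k}K_k$, so that $\nabla\Lambda(\xi)=\sum_{k\ge1}L_k\xi^{\otimes k}$ near zero. Define symmetric tensors $A_k(x)$ by
\[
e^{\xi\T x-\Lambda(\xi)}=\sum_{k\ge0}\langle A_k(x),\xi^{\otimes k}\rangle .
\]
Then $A_1(x)=x$ and $\E A_k(X)=0$ for $k\ge1$. If $U$ is a symmetric tensor with slices $U_j$, then $\partial_j\langle A_k,U\rangle=\langle A_{k-1},U_j\rangle$. The Poincar\'e inequality and induction give
\begin{equation}\label{eq:appell}
\E\langle A_k(X),U\rangle^2\le\kappa^{k-1}|U|^2 .
\end{equation}
Comparing coefficients in $\nabla\Lambda=\E(Xe^{\xi\T X-\Lambda})$ gives $L_kU=\E\{X\langle A_k,U\rangle\}$. Hence $|L_kU|\le\kappa^{(k-1)/2}|U|$ for $k\ge1$. Since $L_k$ is symmetric, it suffices to consider symmetric $U$, and the first norm bound follows.

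Similarly, $\nabla^2\Lambda=\E(XX\T e^{\xi\T X-\Lambda})-\nabla\Lambda\nabla\Lambda\T$ gives, for symmetric $U$ of order $k-1\ge1$,
\[
kL_kU=\E\{XX\T\langle A_{k-1},U\rangle\}-\sum_{a=1}^{k-2}(L_a\otimes L_{k-1-a})U .
\]
For any matrix $W$, ${\rm Var}(X\T WX)\le4\kappa|W|^2$. With (\ref{eq:appell}), this bounds the Euclidean norm of the first term by $2\kappa^{(k-1)/2}|U|$. Each of the other $k-2$ terms has norm at most $\kappa^{(k-3)/2}|U|$. The second norm bound follows because $\kappa\ge1$.

The series in (\ref{eq:series}) converges for $|x|<2$ and equals $\Psi$ near zero, so it equals $\Psi$ on the unit ball by analyticity. Finally, suppose $\E ZZ\T\preceq I_p$. By symmetry, $\E|K_k[Z]\T u|^2\le|K_k[u]|^2$, and $\E|K_k[Z]U|^2\le|K_kU|^2$ for $U$ of order $k-1$. The two norm bounds therefore give
\begin{equation}\label{eq:var}
\max\big\{\|\E K_k[Z]K_k[Z]\T\|,\ \|\E K_k[Z]\T K_k[Z]\|\big\}\le4^{1-k}.
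\end{equation}
A centered Gaussian $d_1\times d_2$ matrix for which this maximum is $v$ has expected operator norm at most $\sqrt{2v\log(d_1+d_2)}$ (Tropp, 2015, Theorem 4.1.1). Take $Z=G$ and use $p+p^{k-1}\le p^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
The width of a set $W$ in a Euclidean space is $\E\sup_{w\in W}\langle G,w\rangle$, with $G$ standard normal. By Sudakov's inequality, an $a$-separated subset of $W$ has log-cardinality at most $C({\rm width}/a)^2$ (Ledoux and Talagrand, 1991, Theorem 3.18). In this proof $S_0$ denotes any member of $\mathcal L(\eps,\alpha)$, with orthonormal basis $B_0=(b_1,\dots,b_d)$.

\emph{Step 1: increments of $\Psi$.} Let
\[
W=\{\Psi(x)-\Psi(P_0x):\ |x|\le1,\ |Q_0x|\le D\}.
\]
Put $y=P_0x$. By Taylor's formula,
\[
|G\T K_k(x^{\otimes k}-y^{\otimes k})|\le kD\,|P_0K_k[G]|+\binom k2D^2\|K_k[G]\|.
\]
The projection appears because the linear term contains at least one factor $y\in S_0$. By symmetry,
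$\E|P_0K_k[G]|^2=\sum_j|K_k[b_j]|^2\le d\,4^{1-k}$. Summing over $k$ and using (\ref{eq:series}),
\begin{equation}\label{eq:width}
\E\sup_{w\in W}|G\T w|\le C\big(\sqrt d\,D+D^2\sqrt{\log p}\big).
\end{equation}

\emph{Step 2: nearby solutions are generated by these increments.} Let $S\in\mathcal L(\eps,\alpha)$ with $\dist(S,S_0)\le D$. The convex hull of
\[
\{{\rm Re}(zP_S\Psi(x)):\ x\in S,\ |x|\le1,\ z\in\mathbb C,\ |z|=1\}
\]
is a compact subset of $S$. Its support function at a unit vector $v\in S$ is $\max_x|v\T\Psi(x)|\ge\eps$, so it contains $\eps b$ for every unit vector $b\in S$. For $x\in S$ with $|x|\le1$ we have $|Q_0x|\le D$ and
\[
Q_0P_S\Psi(x)=Q_0\{\Psi(x)-\Psi(P_0x)\}+Q_0\Psi(P_0x)-Q_0Q_S\Psi(x).
\]
The last two terms each have norm at most $\alpha$. Hence $Q_0b$ is within $2\alpha/\eps$ of
\[
W'=\eps^{-1}Q_0\,{\rm conv}\{{\rm Re}(zw):w\in W,\ |z|=1\},
\]
a set that does not depend on $S$. Convex hulls and orthogonal projections do not increase width, so the width of $W'$ is at most $\eps^{-1}$ times the bound in (\ref{eq:width}).

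\emph{Step 3: one scale.} Let $\theta_j$ be the principal angles between $S$ and $S_0$. We can choose an orthonormal basis $B_S$ of $S$ with
\begin{equation}\label{eq:align}
|B_S-B_0|^2=2\sum_j(1-\cos\theta_j)\le2\sum_j\sin^2\theta_j=\dist^2(S,S_0).
\end{equation}
Write $B_S-B_0=P_0(B_S-B_0)+Q_0B_S$. The first term lies in a fixed ball of radius $D$ and dimension $d^2$. Step 2 applies to each column of the second. So every $B_S-B_0$ is within $2\sqrt d\,\alpha/\eps$ of one fixed set of matrices, of width at most $C_d\,\eps^{-1}D(1+D\sqrt{\log p})$.

Suppose $D\ge64\sqrt d\,\alpha/\eps$. Since $\dist(S,S')\le2|B_S-B_{S'}|$, a $D/4$-separated family of such subspaces gives a $D/16$-separated family in that set. Apply Sudakov's inequality to a maximal family. It follows that any subset of $\mathcal L(\eps,\alpha)$ of diameter at most $D$ splits into at most
\[
\exp\{C_d\,\eps^{-2}(1+D^2\log p)\}
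\]
pieces of diameter at most $D/2$.

\emph{Step 4: all scales.} Apply Step 3 successively at the scales $2^{-j}D\ge\delta$. There are at most $\log_2(2D/\delta)$ of them, and their squares sum to less than $2D^2$. The final pieces of $\mathcal A$ have diameter less than $\delta$, so they are singletons. This proves (\ref{eq:entropy}). For the last claim take $\alpha=0$, $D=\sqrt{2d}$ and a maximal $\delta$-separated set.
\end{proof}

\begin{lemma}\label{lem:emp}
There is $C_\kappa$ such that, if the law of $X$ is in $\mathcal P_\kappa$ and $C_\kappa\sqrt{p/N}\le1/4$, then $\sup_{|x|\le1}|\hat\Psi(x)-\Psi(x)|\le C_\kappa\sqrt{p/N}$ with probability at least $1-e^{-p}$.
\end{lemma}

\begin{proof}
Let $a(X)$ be either $1$ or $u\T X$ with $|u|=1$, let $\psi$ be sine or cosine, and put
\[
Z=\sup_{|\xi|\le1}\Big|\sum_{j=1}^N\big[a(X_j)\psi(\xi\T X_j)-\E\{a(X)\psi(\xi\T X)\}\big]\Big| .
\]
The maps $t\mapsto a\{\psi(t/a)-\psi(0)\}$ are contractions vanishing at zero. Symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) give, with random signs $\sigma_j$,
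\[
\E Z\le\sqrt N+4\E\Big|\sum_j\sigma_ja(X_j)X_j\Big|\le C\sqrt{Np},
\]
because $\E\{a(X)^2|X|^2\}\le Cp$. The $j$th difference of the Doob martingale of $Z$ is bounded in absolute value by $|a(X_j)|+\E|a(X)|$, so it is conditionally sub-exponential. Bernstein's inequality for martingales gives $\Pr\{Z>\E Z+C(\sqrt{Nt}+t)\}\le e^{-t}$.

Take $t=5p$ and let $u$ range over a $1/2$-net of the sphere with at most $5^p$ points. With probability at least $1-e^{-p}$, both $|\hat\varphi-\varphi|$ and $|\nabla\hat\varphi-\nabla\varphi|$ are then at most $C\sqrt{p/N}$ on the unit ball. The result follows because $|\varphi(rx)|\ge7/8$ and $|\nabla\varphi|\le1$.
\end{proof}

We take $C_\kappa\ge2/r$ and $C_d\ge1$, and record a consequence. Suppose that $\Delta(S_0)\ge\eps$ and $\E|\E(Q_0X|P_0X)|^2\le\lambda^2$. Then $\omega(S_0)\le C_\kappa\lambda$ by (\ref{eq:omega}). Suppose also that
\[
\alpha=C_\kappa(\sqrt{p/N}+\lambda)\le\eps/4,\qquad\delta\ge4C_d\alpha/\eps .
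\]
On the event of Lemma \ref{lem:emp}, the set (\ref{eq:list}) contains $S_0$ and is contained in $\mathcal L(\eps/2,2\alpha)$. Hence
\begin{equation}\label{eq:good}
\begin{array}{l}
\text{some $S_1\in\mathcal N$ has $\dist(S_1,S_0)\le\delta$, and}\\
\text{(\ref{eq:entropy}) applies to subsets of $\mathcal N$, with $\eps/2$ in place of $\eps$.}
\end{array}
\end{equation}
In the next two upper bounds we condition on the extra predictors and assume (\ref{eq:good}). The exceptional event adds at most $2de^{-p}$ to the risk.

\begin{proof}[Proof of Theorem \ref{thm:dich}]
(a) Take $\kappa=\kappa_*$, $\lambda=0$ and $\eps=\delta=\{(\log p)/n+p/N\}^{1/8}$. By Lemma \ref{lem:basic}, $\Delta(S_0)$ is a fixed positive number. So the conditions for (\ref{eq:good}) eventually hold, and $\log\#\mathcal N=o(n)$.

Let $\mathcal H$ be the $L^2$ space of the standard normal law on $\real$. Put $\chi(y)=1\{y\le\cdot\}\in\mathcal H$ and $\eta(t)=\E\{\chi(Y)|T=t\}$. Note that $\eta(t)$ determines the law of $Y$ given $T=t$. Let $h_1,h_2,\dots$ be dense, for locally uniform convergence, among the continuous maps from $\real^d$ to the unit ball of $\mathcal H$. Fix any orthonormal basis $B_S$ for each $S\in\mathcal N$, and let $(\hat S,\hat\jmath)$ minimize
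\[
\frac1n\sum_{i=1}^n\|\chi(Y_i)-h_j(B_S\T X_i)\|_{\mathcal H}^2,\qquad S\in\mathcal N,\ j\le n .
\]
By (\ref{eq:model}), the expectation of this criterion is a constant plus
\[
\mathcal E(S,j)=\E\|\eta(B_0\T X)-h_j(B_S\T X)\|_{\mathcal H}^2 .
\]
There are $e^{o(n)}$ pairs $(S,j)$, so Hoeffding's inequality gives $\mathcal E(\hat S,\hat\jmath)\le\min\mathcal E+o_P(1)$.

We check that $\min\mathcal E\to0$. Given $\zeta>0$, choose a Lipschitz map $\tilde\eta$ into the unit ball with $\E\|\eta(T)-\tilde\eta(T)\|_{\mathcal H}^2\le\zeta$. By (\ref{eq:align}), $|B_{S_1}O-B_0|\le\delta$ for some orthogonal $O$. The maps $t\mapsto\tilde\eta(O\T t)$ form a compact family. Hence a fixed finite set of the $h_j$ approximates each of them to within $\sqrt\zeta$ on $\{|t|^2\le d/\zeta\}$. The vector $B_{S_1}\T X$ leaves this ball with probability at most $\zeta$. Thus $\limsup\min\mathcal E\le C\zeta$, and $\mathcal E(\hat S,\hat\jmath)=o_P(1)$ uniformly over $\mathcal M_p(H)$.

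It remains to show that $\mathcal E(S,j)$ is uniformly bounded away from zero when $\dist(S,S_0)\ge\zeta$. Suppose not, and take a sequence of counterexamples. In each, project the predictors onto a $2d$-dimensional space containing $S+S_0$, and choose coordinates in which $S$ is a fixed subspace of $\real^{2d}$. We obtain standardized log-concave vectors $X^{(l)}\in\real^{2d}$, orthonormal matrices $B_l$ with $B_l\T X^{(l)}\sim T$, and maps $u_l$ into the unit ball, such that
\[
\E\|\eta(B_l\T X^{(l)})-u_l(P_SX^{(l)})\|_{\mathcal H}^2\to0 .
\]
Standardized log-concave densities in a fixed dimension are uniformly bounded and have uniformly exponential tails. Weak convergence of log-concave densities to a density implies convergence in total variation, and the limit is log-concave (Cule and Samworth, 2010, Proposition 2). Along a subsequence, therefore, $B_l\to B$ and $X^{(l)}$ converges in total variation to a log-concave $X$ with a density. Here $B\T X\sim T$ and ${\rm span}(B)\ne S$.

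The law of $B_l\T X$ tends to that of $T$ in total variation. Approximating $\eta$ by Lipschitz maps shows that $\eta(B_l\T X)\to\eta(B\T X)$ in $L^2$. So $\eta(B\T X)$ is an $L^2$ limit of functions of $P_SX$, and is itself such a function. Choose $v\perp S$ with $w=B\T v\ne0$. On the interior $\Omega$ of the support of $X$, the distributional derivative of $\eta(B\T x)$ along $v$ vanishes. Hence that of $\eta$ along $w$ vanishes on $B\T\Omega$, which is convex and carries the law of $T$. It follows that $Y\indep T\mid P_{w^\perp}T$, contrary to the assumption on $H$.

(b) After a rotation, $T=(T',Z)$ with $Z$ standard normal and independent of $T'$. Let $X=(T',G)$, where $G\sim N(0,I_m)$ is independent of $T'$ and $m=p-d+1$. Use the index $(T',v\T G)$, with $v$ uniform on the unit sphere. Each $v$ gives a member of $\mathcal M_p(H)$, and the law of $X$ does not depend on $v$.

Reveal all the values $v\T G_i$, $i\le n$. Given these and the data, the component $v_\perp$ of $v$ orthogonal to $G_1,\dots,G_n$ is uniform on a sphere in a space of dimension $m-n$. Also $\E|v_\perp|^2=1-n/m$. The Bayes risk for estimating $P_0$ is at least the expected conditional variance of $v_\perp v_\perp\T$, which is
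\[
\E|v_\perp|^4\Big(1-\frac1{m-n}\Big)\ge\Big(1-\frac nm\Big)^2\Big(1-\frac1{m-n}\Big).
\]
This stays away from zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Take
\begin{equation}\label{eq:tuning}
\alpha=C_\kappa(\sqrt{p/N}+\lambda),\qquad\delta=(n^{-1/2}+4C_d\alpha)/\eps .
\end{equation}
If $\alpha>\eps/4$ the bound is trivial, since $\dist^2\le2d$. So assume (\ref{eq:good}). Since $M=P_0M$, $\|M\|\le1$ and $|Q_SP_0|^2=\dist^2(S,S_0)/2$, condition (\ref{eq:cover}) gives
\begin{equation}\label{eq:curv}
\tfrac12\gamma^2\dist^2(S,S_0)\le|Q_SM|^2\le\tfrac12\dist^2(S,S_0).
\end{equation}

Let $S\in\mathcal N$ have $\rho=\dist(S,S_0)\ge A\delta$, where $A$ is a large constant. Put $\Xi=P_{S+S_1}(\hat M-M)$. If $\hat S=S$, then
\[
0\le\tr\{(P_S-P_{S_1})\hat M\hat M\T\}\le-\tfrac14\gamma^2\rho^2+2\rho\,(2|\Xi|+|\Xi|^2).
\]
Since $\rho\le\sqrt{2d}$, this forces $|\Xi|\ge c\rho$. By (\ref{eq:model}),
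\[
|\E\Xi|\le|\E\{\E(Q_0X|P_0X)f(Y)\T\}|\le\lambda\le\delta\le c\rho/2 .
\]
In an orthonormal basis of $S+S_1$, the matrix $\Xi-\E\Xi$ has at most $2dq$ entries, each an average of $n$ independent centered sub-exponential variables. Bernstein's inequality gives $\Pr(\hat S=S)\le Ce^{-cn\rho^2}$.

Now use (\ref{eq:entropy}) with $D=4\rho$. For every $\rho\ge A\delta$,
\[
\Pr\{\rho\le\dist(\hat S,S_0)<2\rho\}
\le C\exp\Big\{\frac C{\eps^2}\Big(\log\frac{8\rho}\delta+\rho^2\log p\Big)-cn\rho^2\Big\}.
\]
The assumption on $n$ absorbs the term in $\log p$. Also $n\rho^2\ge\eps^{-2}(\rho/\delta)^2$, which absorbs the other logarithm when $A$ is large. The probability is thus at most $Ce^{-c(\rho/\delta)^2}$. Summing over $\rho=2^jA\delta$ bounds the conditional risk by $C\delta^2$. The exceptional event adds at most $2de^{-p}\le2d/N$. If the law of $X$ is known, use $\Psi$ in place of $\hat\Psi$ and $\alpha=C_\kappa\lambda$.
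\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
The maximizer $\tilde S$ of $|P_S\hat M|$ over all subspaces satisfies $|Q_{\tilde S}M|\le2|\hat M-M|$. By (\ref{eq:curv}) its risk is at most $Cp/n$. Use it when $\eps^2N\le n$, and Theorem \ref{thm:rate} otherwise. This gives the upper bounds.

For the lower bounds take $Y=\beta\T X+e$. Then
\[
\E\{T\,{\rm sign}(Y)\}=\E[|T|\{2\Phi(|T|)-1\}]\ge c,
\]
where $\Phi$ is the normal distribution function, because $\E T^2=1$ and $\E T^4\le C$. So (\ref{eq:cover}) holds for small $\gamma$. For a fixed law of $X$, the Kullback--Leibler divergence between the data under $\beta$ and $\beta'$ is $n|\beta-\beta'|^2/2$.

We use Fano's inequality in this form: if $J$ hypotheses are $\rho$-separated, $J$ is large, and all divergences are at most $\frac12\log J$, then $R\ge c\rho^2$. Let $m=\lfloor r^2/(4\eps^2)\rfloor$. Then $m$ is large, $m\le\sqrt p$, and by (\ref{eq:gamma}) a gamma index of shape $m$ or $m+1$ has $\Delta\ge\eps$.

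\emph{The threshold.} Let $X$ have independent centered exponential coordinates, and let $\beta$ have $m$ entries equal to $m^{-1/2}$ and the rest zero. The linearity condition holds by exchangeability, and the index is gamma with shape $m$. By the Gilbert--Varshamov bound, there are $\exp(cm\log p)$ supports whose pairwise intersections have size at most $m/2$. Hence $R\ge c$ when $n\le cm\log p$.

\emph{The term $1/(\eps^2n)$.} Let $\nu=2m+2$, let $G$ be an $m\times\nu$ standard normal matrix, and put $X=(GG\T-\nu I_m)/\sqrt{2\nu}$. Regard $X$ as a vector in the space of symmetric matrices with the trace inner product. It is standardized, since ${\rm Var}\,\tr(AGG\T)=2\nu|A|^2$ for symmetric $A$. It is log-concave, since the Wishart density is proportional to $\det(W)^{(m+1)/2}e^{-\tr W/2}$. Add independent normal coordinates to reach dimension $p$.

For a unit vector $u\in\real^m$ take $\beta=uu\T$. The index is gamma with shape $m+1$. To check the linearity condition we may take $u$ to be the first coordinate vector, by orthogonal invariance. Every entry of $X$ except $X_{11}$ then has mean zero given the first row of $G$. For any small $\rho$ there are $e^{cm}$ such directions at mutual distances of order $\rho$. Hence $R\ge c\min(1,m/n)$.

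\emph{The term $p/(n+\eps^2N)$.} Let $h(t)=\sin t-\frac12e^{3/2}\sin2t$. Let $X$ have density $1+ah(\beta\T x)$ with respect to $N(0,I_p)$. The function $h$ is odd and orthogonal to $t$ under the normal law, so $X$ is standardized. It is log-concave for small $a$, and the linearity condition holds at $\beta$ by independence. The index has characteristic function
\[
e^{-t^2/2}\{1+\im a\,e^{-1/2}(\sinh t-\tfrac12\sinh2t)\}.
\]
Since $\cosh r\ne\cosh2r$, we get $\Delta\ge ca$, and we may take $a=C\eps$. The divergence between two of these laws of $X$ is at most their $\chi^2$ divergence, which is at most $Ca^2|\beta-\beta'|^2$ because $h$ is bounded and Lipschitz. The divergence for all the data is thus at most $C(n+\eps^2N)|\beta-\beta'|^2$. Taking $e^{cp}$ directions at mutual distances of order $\rho$ gives $R\ge c\min\{1,p/(n+\eps^2N)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
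Write $K=K_k$ and $\beta=M/|M|$, so that $\beta=\pm\beta_0$. By Lemma \ref{lem:basic}, $Q_0\Psi(t\beta)=0$ for $|t|\le1$. Comparing coefficients in (\ref{eq:series}) gives $K\beta^{\otimes k}=\mu\beta$, where $|\mu|\ge c_0r^{k-1}/k!$.

Let $\hat K$ be the plug-in estimate from $np^{k+1}$ extra predictors. Each entry is a fixed polynomial in sample moments and has mean squared error at most $C/(np^{k+1})$. Hence $|\hat K-K|=O_P(n^{-1/2})$.

Fix a small constant $\tau<1/2$. For a matrix $A$, let $U(A)$ be the span of its left singular vectors with singular values above $2\tau$. If $|u|\le1$ and $\|A-K[u]\|\le\tau$, then Weyl's inequality and $|K[u]|\le1$ give
\begin{equation}\label{eq:svd}
\dim U(A)\le\tau^{-2},\qquad\|Q_{U(A)}K[u]\|\le3\tau .
\end{equation}

\emph{The start.} We use the following result of Minsker (2018, Section 3). Let $A_1,\dots,A_l$ be independent copies of a $d_1\times d_2$ matrix $A$ with $\|\E AA\T\|\le1$ and $\|\E A\T A\|\le1$. Replace each singular value $s$ of each $A_i$ by $\theta^{-1}\log(1+\theta s+\theta^2s^2/2)$, and let $\hat A$ be the average of the resulting matrices. Then
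\[
\Pr(\|\hat A-\E A\|\ge\theta)\le2(d_1+d_2)e^{-l\theta^2/2}.
\]
Apply this with $\theta=\tau/2$ to $A_i=\hat K[X_if(Y_i)]$, $i\le n/2$, conditionally on $\hat K$. When $|\hat K-K|\le\tau/2$, the argument for (\ref{eq:var}) verifies the moment condition. Since $n/\log p\to\infty$, with probability tending to one we have $|\hat K-K|\le\tau/2$ and $\|\hat A-K[M]\|\le\tau$. We work on this event. Put $V_1=U(\hat A)$. From $K[M]\beta^{\otimes(k-1)}=|M|\mu\beta$ and (\ref{eq:svd}),
\[
|Q_{V_1}\beta|\le3\tau/(\gamma|\mu|).
\]

\emph{The iteration.} Let $J=\lceil\frac12\log_2n\rceil$. From the other half of the sample form disjoint batches of sizes $n_j=\lfloor2^{j-J-2}n\rfloor$, $1\le j\le J$. Let $\hat M_j$ be the mean of $Xf(Y)$ in batch $j$, and define
\[
b_j=\frac{P_{V_j}\hat M_j}{|P_{V_j}\hat M_j|},\qquad
V_{j+1}=U(\hat K[b_j])+{\rm span}(\hat Kb_j^{\otimes k}),
\]
with $b_j$ an arbitrary unit vector if the denominator is zero. The estimator is $\hat S={\rm span}(b_J)$. It requires $O(n)$ singular value decompositions of $p\times p^{k-1}$ matrices.

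Put $e_j=|b_j-\beta|$ and $Z_j=|P_{V_j}(\hat M_j-M)|$. Batch $j$ is independent of $V_j$, so (\ref{eq:svd}) gives $\E Z_j^2\le(\tau^{-2}+1)/n_j$. In particular $\max_jZ_j=o_P(1)$. Also
\[
e_j\le2|Q_{V_j}\beta|+2Z_j/\gamma .
\]
Taylor's formula and Lemma \ref{lem:tensor} give
\[
\big|\mu\beta-Kb_j^{\otimes k}-kK[b_j]\{b_j^{\otimes(k-2)}\otimes(\beta-b_j)\}\big|\le\binom k22^{1-k}e_j^2\le e_j^2 .
\]
By (\ref{eq:svd}), $|\mu|\,|Q_{V_{j+1}}\beta|\le|\hat K-K|+3k\tau e_j+e_j^2$. Thus, with $C$ not depending on $\tau$,
\[
e_1\le C(\tau+Z_1),\qquad e_{j+1}\le C(\tau+e_j)e_j+C(|\hat K-K|+Z_{j+1}).
\]
Choose $\tau$ so that $C(1+2C)\tau\le1/2$. By induction, with probability tending to one, $e_j\le2C\tau$ and $C(\tau+e_j)\le1/2$ for all $j$. Then
\[
e_J\le C\Big(2^{-J}+|\hat K-K|+\sum_{j=1}^J2^{j-J}Z_j\Big).
\]
The sum has expectation at most a constant times $n^{-1/2}\sum_j2^{(j-J)/2}$. Hence $e_J=O_P(n^{-1/2})$.
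\end{proof}

\section*{References}
\small
\begin{description}
\item[] Balasubramanian, K. and Kasiviswanathan, S. (2026). A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728.
\item[] Bizeul, P., Klartag, B. and Lehec, J. (2026). Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\item[] Blanchard, G., Kawanabe, M., Sugiyama, M., Spokoiny, V. and M\"uller, K.-R. (2006). In search of non-Gaussian components of a high-dimensional distribution. J. Mach. Learn. Res., 7, 247--282.
\item[] Cule, M. and Samworth, R. (2010). Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. Electron. J. Statist., 4, 254--270.
\item[] Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. Ann. Statist., 12, 793--815.
\item[] Eaton, M. L. (1986). A characterization of spherical distributions. J. Mult. Anal., 20, 272--276.
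\item[] Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. Geom. Funct. Anal., 23, 532--569.
\item[] Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. Geom. Funct. Anal., 28, 1548--1596.
\item[] Gromov, M. and Milman, V. D. (1983). A topological application of the isoperimetric inequality. Amer. J. Math., 105, 843--854.
\item[] Hall, P. and Li, K. C. (1993). On almost linearity of low dimensional projections from high dimensional data. Ann. Statist., 21, 867--889.
\item[] Klartag, B. (2007). A central limit theorem for convex sets. Invent. Math., 168, 91--131.
\item[] Ledoux, M. and Talagrand, M. (1991). Probability in Banach Spaces. Springer.
\item[] Li, K. C. (1991). Sliced inverse regression for dimension reduction (with discussion). J. Amer. Statist. Assoc., 86, 316--342.
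\item[] Li, K. C. and Duan, N. (1989). Regression analysis under link violation. Ann. Statist., 17, 1009--1052.
\item[] Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. Ann. Statist., 49, 1--20.
\item[] Lin, Q., Zhao, Z. and Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. Ann. Statist., 46, 580--610.
\item[] Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. Proc. 54th ACM Symp. Theory of Computing.
\item[] Ma, T., Shi, J. and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. Proc. 57th IEEE Symp. Foundations of Computer Science.
\item[] Ma, Y. and Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. Ann. Statist., 41, 250--268.
\item[] Minsker, S. (2018). Sub-Gaussian estimators of the mean of a random matrix with heavy-tailed entries. Ann. Statist., 46, 2871--2903.
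\item[] Ribot, A., Seigal, A. and Zwiernik, P. (2025). Beyond independent component analysis: identifiability and algorithms. arXiv preprint.
\item[] Shao, Y., Cook, R. D. and Weisberg, S. (2010). The linearity condition and adaptive estimation in single-index regressions. arXiv preprint.
\item[] Steinberger, L. and Leeb, H. (2018). On conditional moments of high-dimensional random vectors given lower-dimensional projections. Bernoulli, 24, 565--591.
\item[] Tropp, J. A. (2015). An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 8, 1--230.
\item[] Vempala, S. and Xiao, Y. (2011). Structure from local optima: learning subspace juntas via higher order PCA. arXiv preprint.
\item[] Zhao, G. (2026). Stochastic operator algebras: intrinsic cumulant geometry. arXiv:2606.29292.
\end{description}

\end{document}
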